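# FROM EFFICIENT TO MINIMAX ROBUST ESTIMATES: SHARP HELLINGER BIAS BOUNDS FOR GENERAL MODELS

Claude

*Autonomous unpublished manuscript*

This paper converts an estimator which is accurate under an arbitrary model for independent identically distributed observations into one which withstands Hellinger contamination of unknown size. If the given estimator is uniformly asymptotically linear, with uniformly square integrable influence functions, its limit law can be retained while the bias on every shrinking Hellinger neighborhood takes the first order value that is minimax when the given estimator is efficient. If the given estimator has sub-Gaussian deviations of known scale $\sigma$ in a Hilbert space, a constant multiple of its sample size suffices to hold the bias at Hellinger angle $\alpha$ to $(1+\eta)\sigma(-2\log\cos2\alpha)^{1/2}$, for any prescribed $\eta>0$ and simultaneously for all $\alpha$ up to a chosen $\alpha_0<\pi/4$. With $\eta=0$, this curve is the exact minimax bias of the normal location model in every dimension. The multiple cannot in general be close to one.

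*AMS subject classifications.* Primary 62G35; Secondary 62C20, 62G20.

*Key words and phrases.* Robust estimates, Hellinger distance, minimax bias, asymptotic efficiency, semiparametric models, Kirszbraun extension.

**1. Introduction.** Consider a statistician who has a model $\mathscr P$ for observations $X_1,\dots,X_m$, a parameter $\theta(P)$, and an estimator which works well when the observations are drawn independently from some $P\in\mathscr P$. The model may be infinite dimensional, and the estimator may be available only as a rule that can be applied to data. In fact the observations come from a distribution $Q$ at an unknown distance from $P$. How much accuracy must be given up?

We measure distance by the Hellinger affinity and angle,
$$\rho(P,Q)=\int (dP\,dQ)^{1/2},\qquad \gamma(P,Q)=\arccos\rho(P,Q).$$
The ball of angle $\alpha$ about $P$ contains every mixture of $P$ with a fraction $\sin^2\alpha$ of gross errors. Thus $\alpha=\pi/4$ corresponds to contamination of one half.

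Beran (1977) treated regular parametric families. He proved, under smoothness and support conditions, that the minimum Hellinger distance estimator is efficient. He also proved that its functional solves an infinitesimal game in which nature perturbs the density and the statistician minimizes the bias. He concluded that robustness and efficiency need not conflict, while pointing out that an efficient estimator need not itself be robust and that his normal approximation had not been proved uniformly over neighborhoods. This leaves two basic questions. Is minimax robustness available wherever efficiency is, even when the density cannot be estimated well? And what is the solution of the game when the perturbation is not infinitesimal?

Our first answer concerns shrinking neighborhoods. Suppose the given estimator is asymptotically linear uniformly over $\mathscr P$, with uniformly square integrable influence functions $\psi_P$. We construct an estimator $\tilde\theta_m$ such that, whenever $\gamma=\gamma(P,Q)$ tends to zero, however slowly,
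$$\tilde\theta_m-\theta(P)=2\int\psi_P\,(dP\,dQ)^{1/2}+m^{-1/2}Z_m+o_p(\gamma+m^{-1/2}).\tag{1.1}$$
Here $Z_m$ has the normal limit of the given estimator. When $\psi_P$ is efficient, the first term is Beran's minimax bias.

Our main answer concerns finite neighborhoods and finite samples. Put
$$b(\alpha)=(-2\log\cos2\alpha)^{1/2},\qquad 0\le\alpha<\pi/4.\tag{1.2}$$
Suppose an estimator based on $n$ observations, with values in a Hilbert space, errs by more than $a+\sigma(2u/n)^{1/2}$ with probability at most $e^{-u}$ throughout the model, where $a$ and $\sigma$ are known. From $m\ge Cn$ observations we construct an estimator whose error at angle $\alpha$ is, with high probability, at most
$$(1+\eta)\,\sigma b(\alpha)+O(a+\sigma n^{-1/2}).\tag{1.3}$$
The constant $C$ depends only on $\eta$. The angle may be any number up to a chosen $\alpha_0\le\pi/4-\eta$ and need not be known; $n\alpha_0^2$ must be large. The contamination may make the observations dependent.

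In the normal location model no estimator can do better than $\sigma b(\alpha)$ at any $\alpha$. So Beran's game for this model has one solution for all radii, in every dimension, and the normal model is least favorable among all models admitting an estimator of the same accuracy. For other models, (1.3) is an upper bound which need not be minimax at fixed $\alpha$.

Minimax theory on Hellinger balls of radius $O(m^{-1/2})$ is well developed for parametric families (Beran (1981), Millar (1983), Rieder (1994)). It is also available for particular semiparametric models (Beran (1978), Kitamura, Otsu and Evdokimov (2013)). At finite radii, Donoho and Liu (1988) showed that minimum distance functionals come within a factor of two of the least possible bias. Birgé (2006) and Baraud, Birgé and Sart (2017) obtained finite sample bounds at every radius. These rest on estimating the whole distribution, involve the dimension of the model, and do not have sharp constants.

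For gross errors, the analogue of our exact result is Huber's (1964) theorem on the median, which is one dimensional. Under total variation contamination of a mean with bounded covariance, higher dimensions cost an extra factor (Gupta, Hopkins and Price (2024)). Among general reductions, Cherapanamjeri and Lee (2024) pass in the opposite direction, from adversarial robustness to high confidence. Blanc and Valiant (2025) use subsampling to pass from one kind of robustness to another.

Section 2 solves the game for functionals. Section 3 establishes (1.1). Section 4 proves (1.3) and combines the two constructions. Section 5 shows that the additional observations required for (1.3) cannot be dispensed with. The estimator of Section 4 examines all subsamples of a given size, and we make no claim that it can be computed quickly.

**2. Minimax functionals.** Throughout, the sample space $\mathscr X$ is standard Borel and $\mathscr H$ is a separable real Hilbert space. We need two geometric facts. The first explains the form of (1.2).

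LEMMA 1. *Let $e$ be a unit vector in a real Hilbert space. For $v$ with $\|v\|\le1$ and $\langle v,e\rangle>2^{-1/2}$, put $\alpha(v)=\arccos\langle v,e\rangle$. Any two such vectors satisfy $\langle v,v'\rangle\ge\cos[\alpha(v)+\alpha(v')]>0$. If $V,V'$ are independent, identically distributed, and take finitely many such values, then*
$$E[-4\log\langle V,V'\rangle]\le E\,b^2(\alpha(V)).\tag{2.1}$$

PROOF. Write $v=(e+z)\cos\alpha$, where $z\perp e$ and $\|z\|\le\tau=\tan\alpha<1$. Then
$$\langle v,v'\rangle=\cos\alpha\cos\alpha'\,(1+\langle z,z'\rangle),$$
which gives the first assertion. Expand $-\log(1+x)=\sum_{j\ge1}(-x)^j/j$ at $x=\langle Z,Z'\rangle$. Since $E\langle Z,Z'\rangle^j=\|EZ^{\otimes j}\|^2\ge0$, the odd terms have nonpositive expectation. For even $j$,
$$E\langle Z,Z'\rangle^j\le(E\tau^j)^2\le E\tau^{2j}.$$
Summing the even terms, we get
$$E[-\log\langle V,V'\rangle]\le E[-2\log\cos\alpha-\tfrac12\log(1-\tau^4)]=-\tfrac12E\log\cos2\alpha ,$$
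which is (2.1).

The second fact is the usual step in the proof of Kirszbraun's (1934) extension theorem; see also Minty (1970).

LEMMA 2. *Closed balls in $\mathscr H$ with centers $t_i$ and radii $R_i$ have a common point if, for every finitely supported probability vector $\lambda$,*
$$\tfrac12\sum_{i,j}\lambda_i\lambda_j\|t_i-t_j\|^2\le\sum_i\lambda_iR_i^2.\tag{2.2}$$

PROOF. By weak compactness it suffices to consider finitely many balls. The expression $\sum_i\lambda_i(\|y-t_i\|^2-R_i^2)$ is convex in $y$ and linear in $\lambda$. It is minimized at $y=\sum_i\lambda_it_i$, where (2.2) makes it nonpositive. The minimax theorem, applied on the convex hull of the centers, gives a $y$ at which it is nonpositive for every $\lambda$.

THEOREM 1. *Suppose $\theta:\mathscr P\to\mathscr H$ satisfies*
$$\|\theta(P)-\theta(P')\|^2\le-8\sigma^2\log\rho(P,P')\qquad\text{for all }P,P'\in\mathscr P.\tag{2.3}$$

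(i) *There is a functional $T$, defined on all probability measures, such that $\|T(Q)-\theta(P)\|\le\sigma b(\gamma(P,Q))$ whenever $P\in\mathscr P$ and $\gamma(P,Q)<\pi/4$.*

(ii) *Condition (2.3) holds for the family $\{N(\theta,\Sigma):\theta\in\mathscr H\}$, with $\sigma^2>0$ the largest eigenvalue of $\Sigma$. In this family, for every $\alpha<\pi/4$, every sample size and every estimator, there exist $P$ and $Q$ with $\gamma(P,Q)=\alpha$ such that the error under $Q$ is at least $\sigma b(\alpha)$ with probability at least $\frac12$.*

PROOF. (i) Fix $Q$. To each $P$ with $\gamma(P,Q)<\pi/4$ attach the ball with center $\theta(P)$ and radius $\sigma b(\gamma(P,Q))$. Any finite number of these $P$, together with $Q$, have root densities in a common $L_2$ space. Lemma 1, with $e$ the root density of $Q$, turns (2.3) into (2.2). Let $T(Q)$ be a common point of the balls, and define it arbitrarily if there are no balls.

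(ii) In the normal family, $-8\log\rho=\|\Sigma^{-1/2}(\theta-\theta')\|^2$, interpreted as infinity for singular pairs. This gives (2.3). Take the two means $\pm\sigma b(\alpha)w$, where $w$ is a leading unit eigenvector. The corresponding distributions have affinity $\exp(-b^2(\alpha)/2)=\cos2\alpha$. Their *midpoint* $Q$, whose root density is proportional to the sum of theirs, is at angle $\alpha$ from each. Every value of an estimator is at least $\sigma b(\alpha)$ away from one of the two means, and (ii) follows.

The minimum Hellinger distance functional does not have property (i). Let $Q$ be the midpoint of $N(0,1)$ and $N(2b,1)$, with $b=b(\alpha)$. Its affinity with $N(t,1)$ is proportional to $e^{-t^2/8}+e^{-(t-2b)^2/8}$, which for large $b$ has a global maximum within unit distance of $2b$. As $\alpha\to\pi/4$, therefore, the maximal bias of that functional is at least $2-o(1)$ times the minimax value.

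Theorem 1 does not by itself produce an estimator, because $T$ depends on Hellinger distances from $Q$ which a sample need not reveal. The next two sections work from a given estimator instead.

**3. Asymptotic distributions.** In this section $\theta$ takes values in $R^p$. Write $\Sigma_P=\int\psi_P\psi_P^T\,dP$.

THEOREM 2. *Suppose that*

(i) *$\int\psi_P\,dP=0$ and $\lim_{c\to\infty}\sup_{P\in\mathscr P}\int_{|\psi_P|>c}|\psi_P|^2\,dP=0$;*

(ii) *there are estimators $T_n$ such that $n^{1/2}[T_n-\theta(P)]-n^{-1/2}\sum_{i\le n}\psi_P(X_i)\to0$ in $P^n$-probability, uniformly over $\mathscr P$.*

*Then there are estimators $\tilde\theta_m$ with the following property. Let $P_m\in\mathscr P$, $\Sigma_{P_m}\to\Sigma$ and $\gamma_m=\gamma(P_m,Q_m)\to0$. Under independent sampling from $Q_m$, on a possibly enlarged probability space,*
$$\tilde\theta_m-\theta(P_m)=\beta_m+m^{-1/2}Z_m+o_p(\gamma_m+m^{-1/2}),\tag{3.1}$$
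*where $\beta_m=2\int\psi_{P_m}(dP_m\,dQ_m)^{1/2}$ and $Z_m$ converges in law to $N(0,\Sigma)$.*

The construction merges estimates from disjoint blocks by a Huber estimator, as in Minsker (2019). It chooses the block length by the method of Lepski (1990). The proof shows that this choice costs nothing to first order.

PROOF. We treat each coordinate separately and use scalar notation. Constants in $O(\cdot)$ depend only on $\sup_P\int|\psi_P|^2dP$.

*Construction.* Put
$$Y=n^{1/2}[T_n-\theta(P)],\qquad S=n^{-1/2}\sum_{i\le n}\psi_P(X_i),\qquad \chi_\ell(y)=\max(-\ell,\min(y,\ell)).$$
By (i), (ii) and Lindeberg's theorem, for fixed $\ell$ the upper limit in $n$ of $\sup_P\|\chi_\ell(Y)-S\|_{L_2(P^n)}$ is at most the corresponding supremum for centered normal variables $Y=S$ of bounded variance. The latter is $o(\ell^{-6})$ as $\ell\to\infty$. We can therefore choose nondecreasing integers $\ell=\ell(n)\to\infty$, with $\ell(2n)\le\ell(n)+1$, such that in every coordinate
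$$\sup_P\|\chi_\ell(Y)-S\|_{L_2(P^n)}\le\ell^{-6}\qquad\text{for }n\ge n_0.\tag{3.2}$$
Here $n_0$ is a fixed, sufficiently large power of two.

Let $N$ be the largest power of two with $N\ell(N)^{10}\le m$. For each power of two $n\in[n_0,N]$, apply $T_n$ to $B=\lfloor m/n\rfloor$ disjoint blocks, obtaining $T^{(1)},\dots,T^{(B)}$. Let $t_n$ be the midpoint of the set of roots of
$$\sum_{j\le B}\chi_\ell\big(n^{1/2}(T^{(j)}-t)\big)=0,$$
and let $I_n$ be the closed interval with center $t_n$ and radius $\ell(n)^{-4}n^{-1/2}$. Take $\tilde\theta_m=t_{\hat n}$, where $\hat n$ is the largest $n$ for which the intervals $I_{n'}$, $n'\le n$, have a common point.

*Behavior of one block.* Drop the subscript $m$. Call $n$ *short* if $n\gamma^2\le\ell(n)^{-6}$, and let $n^*$ be the largest short power of two in $[n_0,N]$. All smaller lengths are short, and $n^*\to\infty$.

For short $n$, the difference $\Delta=(dQ^n)^{1/2}-(dP^n)^{1/2}$ satisfies $\|\Delta\|^2\le n\gamma^2$. With $\chi=\chi_\ell(Y)$,
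$$E_Q\chi=E_P\chi+2\int\chi\,(dP^n)^{1/2}\Delta+\int\chi\,\Delta^2.$$
Moreover, $2\int S\,(dP^n)^{1/2}\Delta=n^{1/2}\beta\cos^{n-1}\gamma$ and $\beta=O(\gamma)$. Thus (3.2) gives
$$E_Q\chi=n^{1/2}\beta+O(\ell^{-6}+\ell n\gamma^2).\tag{3.3}$$
The $L_1$ distance between $Q^n$ and $P^n$ is at most $2\ell^{-3}$. Hence second moments of $\chi$, including mixed moments of different coordinates, differ from those of $S$ under $P^n$ by $O(\ell^{-1})$. In particular, $Q^n(|Y|>\ell-1)=O(\ell^{-2})$.

*Behavior of $t_n$.* Let $Y_j$ be the value of $Y$ on block $j$. Let $A$ be the average of the $\chi_\ell(Y_j)$, and let $f$ be the fraction of blocks with $|Y_j|>\ell-1$. For $|x|\le1$, the average of the $\chi_\ell(Y_j-x)$ differs from $A-x$ by at most $f|x|$. Consequently, if $f\le\frac12$ and $|A|<\frac12$, then
$$|n^{1/2}(t_n-\theta)-A|\le2f|A|.\tag{3.4}$$

By Chebyshev's inequality, the bounds $|A-EA|\le\ell^{-4}/2$ and $|f-Ef|\le\ell^{-4}$ fail with probability $O(n\ell^8/m)$. The sum of these probabilities over the short powers of two is $O(\ell(N)^{-2})$, which tends to zero. When the bounds hold, $f=O(\ell^{-2})$ and $A=O(\ell^{-3})$. Then (3.3) and (3.4) yield
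$$n^{1/2}|t_n-\theta-\beta|\le\ell^{-4}/2+O(\ell^{-5})\le\ell^{-4},$$
provided $n_0$ was chosen large enough. So, with probability tending to one, $\theta+\beta\in I_n$ for every $n\le n^*$, and hence $\hat n\ge n^*$. By passing to subsequences, it remains to consider two cases.

Suppose $n^*=N$. Then $\tilde\theta_m=t_N$ with probability tending to one. At this length, $B$ is of exact order $\ell^{10}$ and $BN/m\to1$. The remainder in (3.3) is therefore $o(B^{-1/2}+N^{1/2}\gamma)$, and $f=o_p(1)$ in (3.4). This proves (3.1) with $Z_m=B^{1/2}(A-EA)$. The summands are bounded by $2\ell=o(B^{1/2})$ and their covariance matrix tends to $\Sigma$, so $Z_m$ has the stated limit.

Suppose $n^*<N$. Since $2n^*$ is not short, $(n^*)^{-1/2}=O(\gamma\,\ell(n^*)^3)$. Since $I_{\hat n}$ meets $I_{n^*}$, with probability tending to one
$$|\tilde\theta_m-\theta-\beta|\le3\ell(n^*)^{-4}(n^*)^{-1/2}=o(\gamma).$$
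Since $N$ is not short, $m\gamma^2\ge\ell(N)^4\to\infty$. Thus (3.1) holds for any $Z_m$ with law $N(0,\Sigma)$. The theorem is proved.

To interpret (3.1), let $p=1$ and $\sigma^2=\Sigma_P>0$. As $\psi_P(dP)^{1/2}$ is orthogonal to $(dP)^{1/2}$, the bias is at most $2\sigma\sin\gamma$.

Suppose $\psi_P$ is the efficient influence function. Then $\theta$ has derivative $\int\psi_Pg\,dP$ along curves $P_t$ through $P$ which are differentiable in quadratic mean and whose scores $g$ approximate $\psi_P$ in $L_2(P)$. The midpoint of $P_{-t}$ and $P_t$ is at angle $\gamma\sim t\|g\|/2$ from both. The argument for Theorem 1(ii) forces an error of $(1+o(1))\,t\,|\int\psi_Pg\,dP|$ with probability at least $\frac12$. Letting $g$ approach $\psi_P$, we see that the slope $2\sigma$ cannot be reduced. In a parametric family, $2\psi_P(dP)^{1/2}$ is the minimax strategy $\rho_0$ in Theorem 6 of Beran (1977).

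**4. Robustness at finite radii.** We now allow dependent observations. Let $Q_i$ be the conditional distribution of $X_i$ given $X_1,\dots,X_{i-1}$. Say that the sample is *within angle $\alpha$ of $P$* if
$$m^{-1}\sum_{i\le m}\rho(Q_i,P)\ge\cos\alpha\qquad\text{w.p. }1.$$

THEOREM 3. *For every $\eta\in(0,\pi/4)$ there is a constant $C$, depending only on $\eta$, with the following property. Let $0<\alpha_0\le\pi/4-\eta$, $a\ge0$ and $\sigma>0$. Suppose that $\theta:\mathscr P\to\mathscr H$ and $T_n:\mathscr X^n\to\mathscr H$ satisfy*
$$P^n\{\|T_n-\theta(P)\|>a+\sigma(2u/n)^{1/2}\}\le e^{-u}\tag{4.1}$$
*for every $P\in\mathscr P$ and $0\le u\le2nb^2(\alpha_0)$. Let $m\ge Cn$ and $1\le s\le n\alpha_0^2/C$. There is an estimator $\hat\theta_m$, constructed from $T_n,a,\sigma,\alpha_0,s,\eta$ alone, such that for every $P\in\mathscr P$, every $\alpha\le\alpha_0$ and every sample within angle $\alpha$ of $P$,*
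$$\|\hat\theta_m-\theta(P)\|\le(1+\eta)\,\sigma b(\alpha)+C\,[a+\sigma(s/n)^{1/2}]\tag{4.2}$$
*with probability at least $1-3e^{-s}$.*

The idea is to replace the root densities of Section 2 by vectors of weights on the observations. A weight vector supports a value $t$ if the values of $T_n$ on weighted subsamples are concentrated about $t$. Two such vectors obey an approximate form of (2.3), whatever the data. Searching over reweightings of a sample is a familiar device in robust estimation; see Steinhardt, Charikar and Valiant (2018) and Zhu, Jiao and Steinhardt (2019). Here the Hellinger geometry of the weights preserves the constant.

Give $R^m$ the inner product $\langle v,v'\rangle=m^{-1}\sum_iv_iv_i'$, and put $e=(1,\dots,1)$. For $z\in[0,\infty)^m$, let $E_n(z)$ be the average of $z_{i_1}\cdots z_{i_n}$ over all $n$-tuples of distinct indices. For $f\ge0$ on $\mathscr X^n$, let $W_v(f)$ be the average over the same tuples of
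$$f(X_{i_1},\dots,X_{i_n})\,v_{i_1}^2\cdots v_{i_n}^2.$$

LEMMA 3. *Let $z\in[0,K]^m$ have mean $\bar z>0$ and variance $D=m^{-1}\sum_i(z_i-\bar z)^2$. If $nK\le m\bar z/2$ and $4nD\le m\bar z^2$, then*
$$E_n(z)\ge[\bar z-4nD/(m\bar z)]^n.$$

PROOF. Let $e_j$ be the elementary symmetric polynomials of $z$, with superscripts indicating omitted variables. The assumptions imply $n\le m/2$. For $j<n$,
$$(j+1)e_{j+1}=\sum_{|J|=j}\Big(m\bar z-\sum_{i\in J}z_i\Big)\prod_{i\in J}z_i\ \ge\ \tfrac12m\bar z\,e_j.\tag{4.3}$$
In particular, $e_0,\dots,e_n$ are positive. For $1\le j<n$, put $\pi_i=z_ie_{j-1}^{(i)}$. The equality in (4.3) can be rewritten as
$$\frac{E_{j+1}(z)}{E_j(z)}=\bar z-\frac{\sum_i(z_i-\bar z)\pi_i}{(m-j)e_j}.$$
Since $\pi_i-\pi_l=(z_i-z_l)e_{j-1}^{(i,l)}$,
$$\sum_i(z_i-\bar z)\pi_i=m^{-1}\sum_{i<l}(z_i-z_l)^2e_{j-1}^{(i,l)}\le mD\,e_{j-1}.$$
By (4.3), $e_{j-1}/e_j\le2j/(m\bar z)$. Each ratio $E_{j+1}/E_j$ is therefore at least $\bar z-4nD/(m\bar z)$. Multiply these bounds and use $E_1=\bar z$.

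LEMMA 4. *Let $0<\zeta<1$, $L=1+1/\zeta$ and $s>0$. Suppose the sample is within angle $\alpha$ of $P$, and put $h=1-\cos\alpha$. There is a random vector $v^*\in[0,L]^m$ such that*

(i) *$EW_{v^*}(f)\le\int f\,dP^n$ for every measurable $f\ge0$;*

(ii) *with probability at least $1-2e^{-s}$, $\langle v^*,v^*\rangle\le1$ and $1-\langle v^*,e\rangle\le(1+2\zeta)h+C_1s/m$, where $C_1$ depends only on $\zeta$.*

PROOF. Let $r_i^2$ be a jointly measurable density, with respect to $Q_i$, of the absolutely continuous part of $P$. Put $y_i=\min(r_i(X_i),L)$. Write $E_i$ for conditional expectation given $X_1,\dots,X_{i-1}$, and $\rho_i=\rho(Q_i,P)$.

For $g\ge0$ we have $E_i[y_i^2g(X_i)]\le\int g\,dP$, also when $g$ depends on the earlier observations. Integrating out the indices of a tuple in decreasing order gives $EW_y(f)\le\int f\,dP^n$.

Next, $\int(r_i-1)^2dQ_i\le2(1-\rho_i)$ and $(r-L)_+\le\zeta(r-1)^2/4$. Hence
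$$E_iy_i^2\le1,\qquad E_iy_i\ge\rho_i-\zeta(1-\rho_i)/2,\qquad E_i(y_i-1)^2\le2(1-\rho_i).$$
The conditional variances of the $y_i$, and those of the $y_i^2$, thus have sums at most $2(L+1)^2mh$.

By Freedman's (1975) inequality, a martingale with increments bounded by $K$ and total conditional variance at most $V$ exceeds $(2Vs)^{1/2}+Ks$ with probability at most $e^{-s}$. Apply it twice. With $x=\zeta h+C_0s/m$ and a suitable $C_0=C_0(\zeta)$, we obtain
$$\langle y,y\rangle\le1+x,\qquad\langle y,e\rangle\ge1-h-\zeta h/2-x$$
with probability at least $1-2e^{-s}$. The vector $v^*=(1+x)^{-1/2}y$ satisfies (i) and (ii), with $C_1=3C_0/2$.

PROOF OF THEOREM 3. We choose $\zeta$ small in terms of $\eta$, and then $C$ large in terms of $\zeta$ and $\eta$. Put
$$L=1+1/\zeta,\qquad s'=s+\log(1/\zeta),\qquad h_0=1-\cos\alpha_0,\qquad b_0=b(\alpha_0),\qquad k=2nb_0^2.$$

*Admissible pairs.* Let
$$\mathscr V=\{v\in[0,L]^m:\ \langle v,v\rangle\le1,\ \ 1-\langle v,e\rangle\le(1+3\zeta)h_0\}.$$
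For $v\in\mathscr V$, write $h_v=1-\langle v,e\rangle$ and $b_v=b(\alpha(v))$. If $\zeta$ is small, then $\alpha(v)\le\pi/4-\eta/2$ throughout $\mathscr V$. On this range, the derivative of $b^2$ with respect to $h=1-\cos\alpha$ is $8\cos\alpha/\cos2\alpha$, which lies between $8$ and $M=8/\sin\eta$. Together with Lemma 1, this gives, for $v,v'\in\mathscr V$,
$$8h_v\le b_v^2\le(1+M\zeta)b_0^2,\qquad\langle v,v'\rangle\ge\sin\eta,\qquad-2\log\langle v,v'\rangle\le(1+M\zeta)b_0^2.\tag{4.4}$$

For $t\in\mathscr H$, define a function on $\mathscr X^n$ by
$$\xi_t=\min\{k,\ n(\|T_n-t\|-a)_+^2/(2\sigma^2)\}.$$
Call $(v,t)\in\mathscr V\times\mathscr H$ *admissible* if
$$W_v\big(e^{(1-\zeta)\xi_t}\big)<e^{s'}.\tag{4.5}$$

*Comparison of two admissible pairs.* Let $(v,t)$ and $(v',t')$ be admissible, and put $d=(\|t-t'\|-2a)_+$. The triangle inequality gives
$$\xi_t+\xi_{t'}\ge\min\{k,nd^2/(4\sigma^2)\}$$
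everywhere. With $z_i=v_iv_i'$, the Cauchy–Schwarz inequality and (4.5) yield
$$E_n(z)^2\exp\big[(1-\zeta)\min\{k,nd^2/(4\sigma^2)\}\big]\le e^{2s'}.\tag{4.6}$$

Now $z\in[0,L^2]^m$ and $\bar z=\langle v,v'\rangle\ge\sin\eta$. Using $z_i-1=v_i'(v_i-1)+(v_i'-1)$ and $\langle v-e,v-e\rangle\le2h_v$, we find that the variance of $z$ is at most
$$4L^2(h_v+h_{v'})\le L^2(b_v^2+b_{v'}^2)/2.$$
If $m/n\ge C$ is large enough, Lemma 3 therefore implies
$$-n^{-1}\log E_n(z)\le-\log\langle v,v'\rangle+\zeta(b_v^2+b_{v'}^2).$$
Substitution in (4.6) gives
$$(1-\zeta)\min\{2b_0^2,\ d^2/(4\sigma^2)\}\le-2\log\langle v,v'\rangle+2\zeta(b_v^2+b_{v'}^2)+2s'/n.\tag{4.7}$$

By (4.4), the right side is at most $(1+4\zeta)(1+M\zeta)b_0^2+2s'/n$. Since $s\ge1$ and $s/n\le\alpha_0^2/C\le b_0^2/C$, this is less than $2(1-\zeta)b_0^2$ for small $\zeta$ and large $C$. So the minimum in (4.7) is its second term. Put $\kappa=(1+\zeta)/(1-\zeta)$. From $\|t-t'\|^2\le(1+\zeta)d^2+4La^2$ we conclude that
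$$\|t-t'\|^2\le\kappa\sigma^2\big[-8\log\langle v,v'\rangle+8\zeta(b_v^2+b_{v'}^2)+8s'/n\big]+4La^2.\tag{4.8}$$

*The estimator.* Define $R_v\ge0$ by
$$R_v^2=\kappa\sigma^2[(1+8\zeta)b_v^2+4s'/n]+2La^2.$$
Average (4.8) over two independent draws from a finitely supported distribution on admissible pairs. By Lemma 1, condition (2.2) holds for the balls with centers $t$ and radii $R_v$. By Lemma 2 these balls have a common point.

Let $\hat\theta_m$ minimize
$$F(y)=\sup\{\|y-t\|^2-R_v^2:\ (v,t)\text{ admissible}\},$$
and put $\hat\theta_m=0$ if no pair is admissible. By (4.8) the admissible $t$ form a bounded set, so $F$ is finite, continuous and strongly convex, and its minimizer is unique. The admissible set is open in $\mathscr V\times\mathscr H$. The supremum may therefore be taken over the admissible members of a fixed countable dense set, which makes $\hat\theta_m$ measurable. Since $F(\hat\theta_m)\le0$,
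$$\|\hat\theta_m-t\|\le R_v\qquad\text{for every admissible }(v,t).\tag{4.9}$$

*The true parameter is admissible.* So far nothing has been assumed about the data. Suppose now that the sample is within angle $\alpha\le\alpha_0$ of $P$, and write $\theta=\theta(P)$.

By (4.1), $P^n(\xi_\theta>u)\le e^{-u}$ for all $u\ge0$. Hence $\int e^{(1-\zeta)\xi_\theta}dP^n\le1/\zeta$. Lemma 4(i) and Markov's inequality show that $(v^*,\theta)$ satisfies (4.5) with probability at least $1-e^{-s}$.

For large $C$ we have $C_1s/m\le\zeta h_0$. On the event of Lemma 4(ii), therefore, $v^*\in\mathscr V$, and the derivative bound used for (4.4) gives
$$b_{v^*}^2\le(1+M\zeta)b^2(\alpha)+MC_1s/m.$$
Apply (4.9) to $(v^*,\theta)$. If $\zeta$ is so small that $\kappa(1+8\zeta)(1+M\zeta)\le(1+\eta)^2$, the result is (4.2).

The two constructions can be combined without loss of efficiency.

COROLLARY. *Suppose (4.1) holds for every $n$ and every $u\ge0$, with $\sigma$ fixed and $a=a_n\to0$. Let $0<\alpha_0<\pi/4$. There are estimators $\theta_m^*$ such that*
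$$\|\theta_m^*-\theta(P)\|\le\sigma b(\alpha)+o_p(1)\tag{4.10}$$
*uniformly over $P\in\mathscr P$, $\alpha\le\alpha_0$, and samples within angle $\alpha$ of $P$. Suppose in addition that $\mathscr H=R^p$, that the assumptions of Theorem 2 hold, and that $r_m\to0$ is given. Then $\theta_m^*$ can be chosen to satisfy (3.1) as well, whenever $\gamma_m\le r_m$.*

PROOF. Apply Theorem 3 with $n=\lfloor m/C(\eta)\rfloor$, letting $\eta\to0$ and $s\to\infty$ slowly enough. This gives $\|\hat\theta_m-\theta(P)\|\le\sigma b(\alpha)+\varepsilon_m$ with probability tending uniformly to one, for some constants $\varepsilon_m\to0$.

For the second assertion, choose $d_m\to0$ with $r_m+\varepsilon_m+m^{-1/2}=o(d_m)$. Put $\theta_m^*=\tilde\theta_m$ if $\|\tilde\theta_m-\hat\theta_m\|\le d_m$, and $\theta_m^*=\hat\theta_m$ otherwise. Then (4.10) persists, and $\theta_m^*=\tilde\theta_m$ with probability tending to one when $\gamma_m\le r_m$.

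In the family $N(\theta,\Sigma)$, the Gaussian concentration inequality (Borell (1975)) gives (4.1) for the sample mean, with $a=(\operatorname{tr}\Sigma/n)^{1/2}$ and $\sigma^2$ the largest eigenvalue of $\Sigma$. By Theorem 1(ii), the leading term of (4.10) is exactly minimax at every $\alpha\le\alpha_0$, and the factor $1+\eta$ in (4.2) cannot be replaced by a number less than one. In $R^p$ the sample mean also satisfies the assumptions of Theorem 2. A single estimator is then efficient at the model and has minimax bias at every fixed radius up to $\alpha_0$.

**5. The price in observations.** Theorem 3 requires a constant multiple of the original sample size. One might hope that a slight increase would do, at the expense of a larger constant before $\sigma b(\alpha)$. No fixed constant suffices as the increase tends to zero.

THEOREM 4. *Let $0<\varepsilon\le\frac14$. There exist $\sigma>0$ and $\alpha\in(0,\pi/6]$, depending only on $\varepsilon$, and for each $n$ a model with a real parameter, such that*

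(i) *some $T_n$ satisfies (4.1) with $a=0$ for all $u\ge0$;*

(ii) *for every estimator based on at most $(1+\varepsilon)n$ observations, there are $P$ in the model and $Q$ with $\gamma(P,Q)\le\alpha$ such that, under independent sampling from $Q$, the error is at least*
$$[\log(1/\varepsilon)/32]^{1/2}\,\sigma b(\alpha)$$
*with probability at least $\frac12-o(1)$ as $n\to\infty$.*

PROOF. Let $\mathscr X=\{0,1\}^J$ with $J=\lfloor2^{(1-\varepsilon)n}\rfloor$. Let $P_0$ be uniform, and let $P_j$ be $P_0$ conditioned on coordinate $j$ being zero. Put $\theta(P_0)=0$ and $\theta(P_j)=1$ for $1\le j\le J$.

Let $T_n=1$ if some coordinate is zero in all $n$ observations, and $T_n=0$ otherwise. This estimator errs with probability at most $2^{-\varepsilon n}$, and never by more than one. So (i) holds with $\sigma^2=(2\varepsilon\log2)^{-1}$.

Choose $q\le\frac12$ so that its binary entropy, in bits, is $2\varepsilon$. Then $q\le\varepsilon$, and hence $q\log_2(1/\varepsilon)\le2\varepsilon$. Define $\alpha$ by $\sin^2\alpha=q$. We have
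$$\sigma^2b^2(\alpha)=-2\sigma^2\log(1-2q)\le8\sigma^2q\le8/\log(1/\varepsilon).$$
It therefore suffices to force an error of $\frac12$.

Let $Q_j$ have independent coordinates, with coordinate $j$ equal to one with probability $q$ and the others uniform. Then $\gamma(P_j,Q_j)=\alpha$. We may take $m=\lfloor(1+\varepsilon)n\rfloor$. The remaining step is the soft covering argument of information theory (Wyner (1975)).

The likelihood ratios $\Lambda_j=dQ_j^m/dP_0^m$ are independent and identically distributed under $P_0^m$, with mean one. Under $Q_1^m$,
$$n^{-1}\log_2\Lambda_1\to_p(1+\varepsilon)(1-2\varepsilon)=1-\varepsilon-2\varepsilon^2.$$
Put $\tau=J2^{-\varepsilon^2n}$ and $\Lambda_j'=\Lambda_j1\{\Lambda_j\le\tau\}$. Under $P_0^m$,
$$E(\Lambda_j-\Lambda_j')=Q_1^m(\Lambda_1>\tau)\to0,\qquad\operatorname{Var}\Big(J^{-1}\sum_j\Lambda_j'\Big)\le\tau/J\to0.$$
Thus the total variation distance between $P_0^m$ and $J^{-1}\sum_jQ_j^m$ tends to zero. Every real number is at least $\frac12$ away from $0$ or from $1$, and (ii) follows.

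Under the assumptions of Theorem 2, then, first order minimax robustness costs no asymptotic efficiency. In general models and finite samples robustness can cost observations, but under (4.1) a constant multiple is enough to come within any prescribed factor of the normal minimax curve. We have not determined the least possible multiple $C(\eta)$.
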